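# Cycles of Statistical Significance Among Near-Optimal Actions for Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

An action of a simulated Markov decision process (MDP) may be called near-optimal when a control action does not beat it in Welch's test. Since a test need not rank the actions, it is unclear whether any action meets this definition reliably. We show that one always does. At every sample size, and with no distributional assumptions, some action is excluded by each control with exponentially small probability. For a critical value $d$ and a sample size of at least $d^4$, the worst-case probability is $\exp\{-cd^2+O(\log d)\}$, and we determine $c$ exactly. It equals $1/e$ for two independently simulated actions, $0.23196\ldots$ for three or more, and $1/(2e)$ under arbitrary dependence. If an action must survive all $A$ controls at once, there is a sharp threshold at $d^2\approx1.197\log A$.

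*Key words:* Markov decision processes, simulation, statistical multiple comparisons, nontransitivity, self-normalized sums

## 1. Introduction

Markov decision process (MDP) models usually recommend one action per state and period. Marrero et al. (2021) proposed recommending a set instead. They simulate every action, fix a control, and keep the actions that are not significantly worse than the control. Their comparison allows unequal variances and is intended for nonnormal outcomes.

This proposal replaces an objective function with a hypothesis test. An objective function ranks the actions, so some action is best. Significant differences, in contrast, might run in a cycle. Every action would then be discarded by some control, and near-optimality would be an accident of the control chosen.

Large-sample theory does not settle the matter. If the model is fixed and the sample grows, the sets lose all suboptimal actions, and with them the flexibility they were meant to provide. If the sample size is fixed, the optimal action has no protection (Bahadur and Savage 1956). When its advantage comes from a rare event, it can be excluded with probability close to one.

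In this paper, we ask whether *some* action is nevertheless retained with high probability, whichever control is used.

### 1.1. An Example From Medical Decision Making

Consider three treatments. The first has a certain outcome. The second is usually slightly better but has a rare severe side effect. The third is usually slightly worse but has a rare large benefit.

If no side effect is observed, the second treatment significantly beats the first. If no large benefit is observed, the first significantly beats the third. If enough rare events of either kind are observed, the third significantly beats the second. At the one-sided 5% level, each of these three findings can have a probability of about 35%. We will show that this example has the worst possible exponent among all independent models.

### 1.2. Contributions

1. **We show that a reliably near-optimal action always exists.** The guarantee is uniform in the outcome distributions and the number of actions. It requires no moments.
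2. **We find the exact exponents of significance cycles.** Our upper and lower bounds agree up to a power of the critical value. Three actions are strictly worse than two, and further actions leave the exponent unchanged.
3. **We find the critical value needed to survive all controls simultaneously.** The threshold lies strictly between Dunnett's equal-variance value and the Bonferroni value.
4. **We derive consequences for simulated MDPs.** When the batches are independent runs of backwards induction, a fixed policy belongs to each recommended set with high probability, whatever the horizon.

### 1.3. Organization of the Paper

Section 2 discusses related work, and Section 3 sets out the notation. Section 4 defines the risks we study. Our results are in Section 5, followed by a numerical illustration in Section 6 and conclusions in Section 7. All proofs are in Appendix A.

## 2. Literature Review

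Three lines of research bear on our question: (1) sets of recommended actions; (2) nontransitive comparisons; and (3) self-normalized sums.

Fard and Pineau (2011), Tang et al. (2020), and Song and Marrero (2026) define sets of actions through losses in expected value. Ertefaie et al. (2016), Marrero et al. (2021), and Marrero (2022) use statistical significance, building on multiple comparison methods such as that of Dunnett (1955). The screening rule of Nelson et al. (2001) uses the same pairwise statistic. These statistical guarantees concern true means and rest on normality or large samples. We instead ask what holds for every distribution at a given sample size.

Independent random variables can each exceed the next in a cycle. The smallest probability along the cycle is below $3/4$, and this constant is best possible (Usiskin 1964; see Vuksanovic and Hildebrand 2020). Cycles can persist for sums of many observations (Buhler et al. 2018), and they affect rank tests (Brown and Hettmansperger 2002). Lumley and Gillen (2016) relate the transitivity of tests to comparisons of a univariate summary. We study a test that targets such a summary, the mean, and yet cycles in finite samples. The classical bound of $3/4$ is the only earlier distribution-free bound we know for our problem, and it does not decrease with the critical value.

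Student's statistic has Gaussian-type tails under symmetry (Efron 1969), under moment conditions (Jing et al. 2003), and whenever it is tight (Giné et al. 1997, Griffin 2002). These results restrict the distribution or have constants that depend on it. We obtain universal constants by letting the center depend on the distribution, the sample size, and the critical value. Our proofs borrow symmetrization from this literature, the linearization of self-normalized sums from Shao (1997), and a conditioning argument from Csiszár (1984). Our inequality (5) is in the spirit of bounds on divergences given means and variances (e.g., Nishiyama 2020).

## 3. Overview and Background

### 3.1. Simulated Markov Decision Processes

We use the following notation:

- $t$, $s$, and $a\in\{1,\dots,A\}$: decision epoch, state, and action.
- $r_t(s,a,\omega)$ and $f_{t+1}(s,a,\omega)$: reward and next state under the random input $\omega$.
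- $\gamma$: discount factor.

The simulation-based backwards induction (SBBI) algorithm of Marrero et al. (2021) estimates the value of an action by averaging copies of

$$X_a=r_t(s,a,\omega)+\gamma\hat v_{t+1}(f_{t+1}(s,a,\omega)).$$

It then sets $\hat v_t(s)$ to the largest average. Given $\hat v_{t+1}$, the copies are independent and identically distributed (iid). The actions may use separate or common random numbers.

### 3.2. Multiple Comparisons With a Control

We now suppress $t$ and $s$. A *model* is any distribution of a real vector $(X_1,\dots,X_A)$, and it is *independent* if the coordinates are independent. From $N\ge2$ iid copies we compute sample means $\hat Q_a$ and unbiased sample variances $\hat\sigma_a^2$. If variances are estimated from batches, the batch means serve as the observations.

Fix a critical value $d>0$. A control $b$ *excludes* $a$, written $b\succ a$, if

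$$\hat Q_b-\hat Q_a>d\sqrt{N^{-1}\left(\hat\sigma_b^2+\hat\sigma_a^2\right)}.$$

This is the comparison of Welch (1947). The nonsignificant set of Marrero et al. (2021) is $\Pi(b)=\{a:b\not\succ a\}$. Our bounds involve

$$k=\frac{Nd^2}{N-1+d^2},$$

which is close to $d^2$ when $N$ is large. We treat $d$ as fixed. If it is replaced by an estimate $\hat d$, our upper bounds on exclusion probabilities hold after adding $\mathbb P(\hat d<d)$.

## 4. Reliably Near-Optimal Actions

**Definition 1.** The *exclusion risk* of a model is $\beta=\min_a\max_b\mathbb P(b\succ a)$. For given $N$ and $d$, let $\beta_A$ be its supremum over independent models with $A$ actions. Let $\beta_A^{\rm dep}$ be its supremum over all models with $A$ actions.

Some action belongs to $\Pi(b)$ with probability at least $1-\beta$ for every control $b$ chosen independently of the data. Conversely, moving from each action to its worst control produces a cycle in which every exclusion has probability at least $\beta$. A control chosen from the same data calls for a stronger requirement.

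**Definition 2.** The *simultaneous exclusion risk* of a model is $\tilde\beta=\min_a\mathbb P(b\succ a\text{ for some }b)$.

## 5. Analytical Results

### 5.1. Existence of a Reliably Near-Optimal Action

Our approach assigns a numerical center to each outcome distribution and selects the action with the largest center. A first version gives explicit constants. The proofs for this subsection are in Appendix A.1.

**Proposition 1.** *Every model has $\beta\le2e^{-k/8}$.*

The selected action need not be optimal. However, its loss is of the order of the margin used by the test.

**Proposition 2.** *Suppose the outcomes have means $Q_a$ and finite variances $\sigma_a^2$, and let $a^*$ maximize $Q_a$. If $\mathbb P(a^*\succ a)\le\beta<1$, then*

$$Q_{a^*}-Q_a\le\frac{d+\sqrt2}{1-\beta}\sqrt{N^{-1}\left(\sigma_{a^*}^2+\sigma_a^2\right)}.$$

### 5.2. Exact Exponents

Let $c_*=0.23196\ldots$ be the solution in $(0,1)$ of $ce^{-c}=1/(2e)$. The next two theorems, proved in Appendix A.2, are our main results.

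**Theorem 1.** *There is a universal constant $C$ such that, for all $N\ge2$, $d>0$, and $A\ge2$:*

1. $\beta_2\le(2+k)^Ce^{-k/e}$;
2. $\beta_A\le(2+k)^Ce^{-c_*k}$;
3. $\beta_A^{\rm dep}\le(2+k)^Ce^{-k/(2e)}$.

**Theorem 2.** *There is a universal constant $C$ such that, whenever $d^2\ge2$ and $N\ge d^4$:*

1. $\beta_2\ge(2+k)^{-C}e^{-k/e}$;
2. $\beta_A\ge(2+k)^{-C}e^{-c_*k}$ *for $A\ge3$;*
3. $\beta_A^{\rm dep}\ge(2+k)^{-C}e^{-k/(2e)}$ *for $A\ge2$.*

*One-period MDPs with at most two reward values per action suffice for these bounds.*

For independent normal outcomes with known variances, the worst risk is $\alpha_d=1-\Phi(d)$. Up to powers of $\log(1/\alpha_d)$, the three distribution-free risks are $\alpha_d^{2/e}$, $\alpha_d^{2c_*}$, and $\alpha_d^{1/e}$. The powers are approximately $0.736$, $0.464$, and $0.368$. A clinician comparing many independently simulated treatments therefore keeps roughly the square root of the nominal error probability.

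The same argument describes what Student's interval covers when it cannot be trusted to cover the mean.

**Corollary 1.** *For every distribution on $\mathbb R$, every $N\ge2$, and every $d>0$, some nonrandom point lies outside $\hat Q\pm d\hat\sigma/\sqrt N$ with probability at most $(2+k)^Ce^{-k/e}$. The constant $1/e$ cannot be increased.*

We now return to the sequential problem.

**Corollary 2.** *Consider any finite MDP, and let $\Pi_t(s)$ be the nonsignificant set at epoch $t$ and state $s$.*

1. *Suppose SBBI uses separate random numbers for the actions, and the control is chosen before the epoch-$t$ observations are drawn. Then an action determined by $\hat v_{t+1}$ belongs to $\Pi_t(s)$ with conditional probability at least $1-(2+k)^Ce^{-c_*k}$.*
2. *Suppose the observations are the action-value estimates from $N$ complete iid runs of SBBI, and the controls are independent of these runs. Then there is a nonrandom Markov policy $\pi$, not depending on the controls, such that for every $t$ and $s$,*
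$$\mathbb P\big(\pi_t(s)\in\Pi_t(s)\big)\ge1-(2+k)^Ce^{-k/(2e)}.$$

The second guarantee holds despite ties, rare events, and errors propagated from later epochs. It expresses the reproducibility of the recommendations and does not assert that $\pi$ is optimal.

### 5.3. Simultaneous Comparisons

Let $h(p)=p\log p-p+1$, with $h(0)=1$, and define

$$\rho=\sup_{p>1}\frac{p-1-\sqrt{h(p)}}{\sqrt{p\,h(p)}},\qquad\tau_*=1+\rho^2.$$

Taking $p=9$ gives $\rho>0.44$. Comparing second derivatives gives $h(p)\ge2(\sqrt p-1)^2$ for $p\ge1$, so $\rho\le1/\sqrt2$. Hence $1.19<\tau_*\le1.5$, and numerical maximization gives $\tau_*\approx1.197$. The following theorem is proved in Appendix A.3.

**Theorem 3.** *Let $A\to\infty$, with $N/\log A\to\infty$ and $d^2/\log A\to\tau\in(0,\infty)$.*

1. *If $\tau>\tau_*$, then $\tilde\beta\to0$ uniformly over all models.*
2. *If $\tau<\tau_*$, there are independent models with bounded outcomes for which $\tilde\beta\to1$.*

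The Bonferroni critical value has $\tau=2$, so some fixed action survives every comparison with probability tending to one. Dunnett's equal-variance value has $\tau=1$. With that value, each action may be excluded with probability tending to one.

## 6. Numerical Illustration

Table 1 evaluates the examples behind Theorem 2 as $N\to\infty$, when the rare-event counts become Poisson variables with mean $\lambda$. Each entry is a lower bound on the worst-case risk. The second row uses the 5% Bonferroni value for 21 treatments, the number considered by Marrero et al. (2021).

**Table 1.** Lower bounds on the exclusion risk, with $\lambda$ in parentheses.

| $d$ | $1-\Phi(d)$ | Two independent actions | Three independent actions | Two dependent actions |
|---|---|---|---|---|
| 1.645 | 0.05 | 0.208 (1.57) | 0.349 (1.05) | 0.316 (1.15) |
| 2.807 | 0.0025 | 0.028 (3.55) | 0.098 (2.32) | 0.138 (1.98) |

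In these examples, the trouble comes from events that are expected to occur only a few times in the entire simulation.

## 7. Conclusions

Near-optimality defined by Welch's test remains coherent without distributional assumptions. The optimal action may be lost, but some action is reliably retained, and its loss is controlled whenever the variances are finite. We identified the exact exponents of this guarantee and the threshold for its simultaneous version.

Our value of $C$ is large, so Theorem 1 is not numerically informative at conventional significance levels. Finding the exact risk at those levels remains open. The behavior of critical values estimated from batches also deserves a separate analysis.

## Appendix A: Proofs of Analytical Results

Except in the proof of Corollary 2, the MDP notation is not needed, and we reuse its letters. For a sample $X^1,\dots,X^N$ from one action and a number $m$, define

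$$W^\pm(m)=\frac{\big(\pm\sum_n(X^n-m)\big)_+^2}{\sum_n(X^n-m)^2},$$

with $0/0=0$. Both statistics are at most $N$. For $0\le t<N$, put $g(t)=\sqrt{t(N-1)/(N-t)}$. Since the denominator above equals $(N-1)\hat\sigma^2+N(\hat Q-m)^2$,

$$W^\pm(m)>t\iff\pm(\hat Q-m)>g(t)\hat\sigma/\sqrt N. \tag{1}$$

Note that $k<N$ and $g(k)=d$.

Let $t\ge0$ and $\epsilon>0$. By (1), the set $\{m:\mathbb P(W^+(m)>t)>\epsilon\}$ is open. It lies in $\{m:\mathbb P(\hat Q>m)>\epsilon\}$, which is bounded above. The corresponding set for $W^-$ is open and bounded below. We construct centers from the following *covering principle*: two disjoint open sets, one bounded above and the other bounded below, cannot cover $\mathbb R$.

### A.1. Proofs of Section 5.1

**Lemma 1.** *If $b\succ a$ and $m_b\le m_a$, then $W_b^+(m_b)+W_a^-(m_a)>k$.*

*Proof.* Call the two terms $t$ and $t'$, and suppose $t+t'\le k$. Then $g(t)^2+g(t')^2\le k(N-1)/(N-k)=d^2$. By (1) and the Cauchy–Schwarz inequality,

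$$\hat Q_b-\hat Q_a\le(\hat Q_b-m_b)+(m_a-\hat Q_a)\le\frac{g(t)\hat\sigma_b+g(t')\hat\sigma_a}{\sqrt N}\le d\sqrt{\frac{\hat\sigma_b^2+\hat\sigma_a^2}{N}}.$$

This contradicts $b\succ a$. □

*Proof of Proposition 1.* Fix an action and a number $m$, and let $t=k/2$. Let $Y,Y'\in\mathbb R^N$ be two independent samples of $X-m$. If $W^+>t$ for $Y$ and $W^->t$ for $Y'$, then

$$\sum_n(Y_n-Y_n')>\sqrt t\,\big(\|Y\|_2+\|Y'\|_2\big)\ge\sqrt t\,\|Y-Y'\|_2.$$

The differences are independent and symmetric. Conditioning on their absolute values and applying Hoeffding's inequality gives

$$\mathbb P(W^+(m)>t)\,\mathbb P(W^-(m)>t)\le e^{-t/2}.$$

Thus the two factors cannot both exceed $e^{-k/8}$. By the covering principle, each action $a$ has a center $m_a$ at which neither does. Choose $a$ with the largest center. Lemma 1 and a union bound give $\mathbb P(b\succ a)\le2e^{-k/8}$ for every $b$. □

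*Proof of Proposition 2.* Write $\Delta=Q_{a^*}-Q_a$, and let $\hat\Delta$ be its sample version. Then

$$\Delta\,\mathbb 1\{a^*\not\succ a\}\le|\hat\Delta-\Delta|+d\sqrt{N^{-1}\left(\hat\sigma_{a^*}^2+\hat\sigma_a^2\right)}.$$

Take expectations, and use Jensen's inequality together with $\operatorname{Var}(\hat\Delta)\le2(\sigma_{a^*}^2+\sigma_a^2)/N$. □

### A.2. Proofs of Section 5.2

Theorem 1 requires three lemmas. The first converts a tail probability into a reweighting of the distribution. Let $\psi(z)=2z-z^2$, so that $\psi\le1$. For a random variable $Y$ and a function $p\ge0$, write $D(p)=N\,\mathbb E\,h(p(Y))$.

**Lemma 2.** *Let $K\ge2$, $0<t\le K$, $0\le x\le K$, and $\Lambda=2\log K+18$. Suppose an iid sample of $Y$ satisfies $\mathbb P(W^+(0)>t)\ge e^{-x}$. Then there are $u\ge0$ and a bounded measurable function $p\ge0$ with bounded support such that, for all $\kappa\ge1/6$,*

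$$D(p)\le x+\Lambda,\qquad N\,\mathbb E[p(Y)\psi(uY)]-\kappa D(p)\ge t-\kappa(x+\Lambda). \tag{2}$$

*Proof.* Let $S=\sum_nY_n$, $V^2=\sum_nY_n^2$, and $E=\{W^+(0)>t\}$. On $E$, the function $u\mapsto\sum_n\psi(uY_n)=2uS-u^2V^2$ increases from $0$ to $W^+(0)$ on $[0,S/V^2]$. Let $\hat u>0$ be the point of this interval where it equals $t$. Since $\hat uV^2\le S$,

$$\hat u^2V^2\le t\le K. \tag{3}$$

*Step 1: Localizing $\hat u$.* Let $u_*$ be a median of $\hat u$ given $E$. By (3) and Markov's inequality,

$$\tfrac12e^{-K}\le\mathbb P(u_*^2V^2\le K)\le e^K\,\mathbb Ee^{-u_*^2V^2}\le\exp\big\{K-N\,\mathbb E[1-e^{-u_*^2Y^2}]\big\}.$$

Define $G(u)=N\,\mathbb E\min\{u^2Y^2,K+1\}$, which is continuous and nondecreasing with $G(0)=0$. For $z\ge0$,

$$\min\{z,K+1\}\le(K+2)\frac z{1+z}\le(K+2)(1-e^{-z}).$$

Hence $G(u_*)\le(K+2)(2K+1)\le5K^2$.

Put $\delta=e^{-14}$. Split $[0,u_*]$ into at most $6K^2/\delta$ nondegenerate intervals, on each of which $G$ increases by at most $\delta$. One of them, $[u_1,u_2]$, satisfies

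$$\mathbb P\big(E\cap\{\hat u\in[u_1,u_2]\}\big)\ge\frac{\delta e^{-x}}{12K^2}. \tag{4}$$

*Step 2: Replacing $\hat u$ by a constant.* Define

$$I=\{v:u_1^2v^2\le K\},\qquad I_0=\{v:(u_2-u_1)|v|\le1\},$$

$$\varphi(v)=\min\{1,(u_2-u_1)^2v^2\}\,\mathbb 1_I(v).$$

For $v\in I$, we have $\min\{u_2^2v^2,K+1\}-u_1^2v^2\ge\varphi(v)$. Therefore $N\,\mathbb E\varphi(Y)\le G(u_2)-G(u_1)\le\delta$.

The functions $f_i(v)=\psi(u_iv)\mathbb 1_{I_0}(v)+\varphi(v)$, for $i=1,2$, are bounded and at most $2$. If $\hat u=\nu u_1+(1-\nu)u_2$ with $\nu\in[0,1]$, then

$$\psi(\hat uv)=\nu\psi(u_1v)+(1-\nu)\psi(u_2v)+\nu(1-\nu)(u_2-u_1)^2v^2.$$

Using this identity on $I_0$ and $\psi\le1$ elsewhere, we get $\psi(\hat uv)\le\nu f_1(v)+(1-\nu)f_2(v)$ for $v\in I$. On the event in (4), every $Y_n$ lies in $I$ by (3). Thus, for some $i$, the event

$$F=\Big\{\sum_nf_i(Y_n)\ge t\ \text{ and }\ Y_n\in I\text{ for all }n\Big\}$$

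has probability at least $e^{-x_1}$, where $x_1=x+\log(24K^2/\delta)$. Fix this $i$, and set $u=u_i$ and $f=f_i$.

*Step 3: Reweighting.* Let $p_0(v)=\mathbb P(F\mid Y_1=v)/\mathbb P(F)$, which vanishes outside $I$. Given $F$, each $Y_n$ has density $p_0$ with respect to the law of $Y$. Hence $N\,\mathbb E[p_0f]\ge t$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. It follows that $D(p_0)\le-\log\mathbb P(F)\le x_1$.

Let $p_1=\min\{p_0,e^{12}\}$. For $z\ge e^{12}$, we have $\kappa h'(z)\ge2\ge f$. The truncation therefore cannot increase $h(p_0)$ or decrease $p_0f-\kappa h(p_0)$. Consequently,

$$D(p_1)\le x_1,\qquad N\,\mathbb E[p_1f]-\kappa D(p_1)\ge t-\kappa x_1.$$

Finally, let $p=p_1\mathbb 1_{I_0}$. It differs from $p_1$ only on $I\setminus I_0$, where $h(p)=1=\varphi$. Thus $D(p)\le D(p_1)+\delta$. Also,

$$p(v)\psi(uv)=p_1(v)\big(f(v)-\varphi(v)\big)\ge p_1(v)f(v)-e^{12}\varphi(v).$$

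Both parts of (2) follow, because $6\kappa\ge1$ and $x_1+\delta+6e^{12}\delta\le x+\Lambda$. □

Call a quadruple $(\kappa,\eta,\kappa',\eta')$ *admissible* if $\kappa,\kappa'\ge1/6$, $\eta,\eta'\ge0$, and all $p,q\ge0$ satisfy

$$|p-q|\le\sqrt{p\,[\kappa h(p)+\eta h(q)]}+\sqrt{q\,[\kappa'h(q)+\eta'h(p)]}. \tag{5}$$

**Lemma 3.** *For each admissible quadruple there is a constant $C_1$ with the following property. Let $k\ge2$, $\ell=C_1\log k$, and $\bar x,\bar y\in[0,k]$. Every distribution has a center $m=m(\bar x,\bar y)$ such that*

$$\mathbb P\big(W^+(m)>\kappa x+\eta\bar y+\ell\big)\le e^{-x}\quad\text{for all }x\in[0,\bar x], \tag{6}$$

$$\mathbb P\big(W^-(m)>\kappa'y+\eta'\bar x+\ell\big)\le e^{-y}\quad\text{for all }y\in[0,\bar y]. \tag{7}$$

*Proof.* Let $B=\max\{\kappa+\eta,\kappa'+\eta'\}$, $K=C_2k$, and $\Lambda=2\log K+18$. Choose $C_2\ge1$ and then $C_1$ so that $B(k+\Lambda)+1\le K$ and $B\Lambda+1\le\ell$ for all $k\ge2$.

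The values of $m$ that violate (6) form an open set that is bounded above. Those that violate (7) form an open set that is bounded below. By the covering principle, it suffices to show that these sets are disjoint.

Suppose $m$ violates (6) at $x$ and (7) at $y$. Put

$$t=\kappa(x+\Lambda)+\eta(y+\Lambda)+1,\qquad t'=\kappa'(y+\Lambda)+\eta'(x+\Lambda)+1.$$

These numbers are at most $K$ and at most the respective thresholds in (6) and (7). Apply Lemma 2 to $Y=X-m$ with $(t,x)$, and to $-Y$ with $(t',y)$. We obtain pairs $(u,p)$ and $(u',q)$, where we regard both $p$ and $q$ as functions of $Y$.

Let $H=\kappa h(p)+\eta h(q)$ and $H'=\kappa'h(q)+\eta'h(p)$. Let $R$ be the point of $[p-\sqrt{pH},\,p+\sqrt{pH}]$ nearest to $q$. By (5), $|q-R|\le\sqrt{qH'}$. Since $R$ lies between $p$ and $q$, the variable $RY$ is bounded. Pointwise,

$$p\,\psi(uY)-2uRY\le2|uY|\sqrt{pH}-pu^2Y^2\le H,$$

and in the same way $q\,\psi(-u'Y)+2u'RY\le H'$.

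If $\mathbb E[RY]\le0$, the first inequality gives $N\,\mathbb E[p\,\psi(uY)]\le\kappa D(p)+\eta D(q)$. By (2), $t-\kappa(x+\Lambda)\le\eta(y+\Lambda)$, contrary to the definition of $t$. If $\mathbb E[RY]\ge0$, the second inequality contradicts the definition of $t'$ in the same way. □

**Lemma 4.** *Let $\theta\in\{1,\,1-c_*\}$, $\kappa=1/\theta$, and $\eta=(e^\theta-1)/\theta$. Then $(\kappa,\eta,\kappa,\eta)$ is admissible.*

*Proof.* Let $w,p>0$ and $z=q/p$. Minimizing $[h(p)+wh(pz)]/p$ over $p$, with $z$ fixed, gives

$$h(p)+wh(q)\ge pJ_w(z),\qquad J_w(z)=(1+wz)\log\frac{1+w}{1+wz}+wz\log z. \tag{8}$$

Here $J_w(0)=\log(1+w)$, $J_w(1)=J_w'(1)=0$, and $J_w''(z)=w/[z(1+wz)]$.

Suppose $\vartheta=\log(1+w)\le1$, and put $c=2(1-e^{-\vartheta})/\vartheta-1$. Then $0.264\le c\le1$. We claim that

$$J_w(s^2)\ge\vartheta(1-s)^2(1+cs)\qquad\text{for }0\le s\le1. \tag{9}$$

Regard the left side minus the right side as a function of $z=s^2$. It vanishes at $0$ and $1$, and its derivative vanishes at $1$. Its second derivative has the sign of

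$$4ws-\vartheta(2-c+3cs^2)(1+ws^2).$$

This polynomial is concave in $s$, negative at $0$, and zero at $1$. Thus the difference is concave on some interval $[0,z_1]$ and convex on $[z_1,1]$. It is nonnegative on the convex part by tangency at $1$. It is then nonnegative at both ends of the concave part, which proves (9).

Now take $w=e^\theta-1$, which exceeds $1$ in both cases. By symmetry, assume $q=ps^2$ with $p>0$ and $0\le s\le1$. Since $(1+0.12s)^2\le1+0.264s$, inequalities (8) and (9) show that the first root in (5) is at least $p(1-s)(1+0.12s)$. Applying them with $1/w$ in place of $w$ gives

$$\kappa h(q)+\eta h(p)=\frac w\theta\Big[h(p)+\frac1wh(q)\Big]\ge\frac{w\log(1+1/w)}\theta\,p(1-s)^2.$$

The last fraction exceeds $0.788$ when $\theta=1$. It is at least $(\log2)/\theta>0.9$ when $\theta=1-c_*$. Both numbers exceed $0.88^2$, so the second root in (5) is at least $0.88\,ps(1-s)$. The two roots sum to at least $p(1-s)(1+s)=p-q$. □

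*Proof of Theorem 1.* Take $C_1$ large enough for both quadruples in Lemma 4. If $k<2$ or $k\le2\ell$, the claimed bounds exceed $1$ for large $C$. We therefore assume $k\ge2$ and $k>2\ell$.

*Part 1.* Use $\theta=1$, so $\kappa=1$ and $\eta=e-1$. Let $n=\lfloor(k-2\ell)/e\rfloor$, and consider the centers $m_a(i,j)$ for $a\in\{1,2\}$ and $i,j\in\{0,\dots,n\}$. We may assume that

$$\text{for every }i\text{ there is a }j\text{ with }m_1(i,j)\le m_2(n-j,n-i). \tag{10}$$

Indeed, if (10) fails at $i_0$, then $m_2(i,n-i_0)<m_1(i_0,n-i)$ for every $i$. In that case (10) holds after exchanging the two actions.

For each $i$, take such a $j$ and define

$$E_i=\{W_1^+(m_1(i,j))>i+\eta j+\ell\},$$

$$F_i=\{W_2^-(m_2(n-j,n-i))>n-i+\eta(n-j)+\ell\}.$$

The two thresholds sum to $en+2\ell\le k$. By Lemma 1, $\{1\succ2\}\subseteq E_i\cup F_i$ for every $i$. Considering the first $i$, if any, at which $E_i$ fails, we get

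$$\{1\succ2\}\subseteq F_0\cup E_n\cup\bigcup_{i=1}^n(E_{i-1}\cap F_i).$$

Lemma 3 gives $\mathbb P(E_i)\le e^{-i}$ and $\mathbb P(F_i)\le e^{-(n-i)}$. Since the two samples are independent, $\mathbb P(1\succ2)\le(2+en)e^{-n}$.

*Part 2.* Use $\theta=1-c_*$. The equation for $c_*$ gives $e^\theta=1/(2c_*)$, so

$$\kappa+2\eta=\frac{2e^\theta-1}\theta=\frac1{c_*}.$$

Let $z=c_*(k-2\ell)$, give each action its center $m(z,z)$, and choose $a$ with the largest center. For $b\ne a$, define

$$\xi=\min\Big\{z,\frac{(W_b^+(m_b)-\eta z-\ell)_+}\kappa\Big\},\qquad\xi'=\min\Big\{z,\frac{(W_a^-(m_a)-\eta z-\ell)_+}\kappa\Big\}.$$

These variables are independent. By Lemma 3, each is stochastically smaller than a standard exponential variable. If $\xi+\xi'<z$, then

$$W_b^+(m_b)+W_a^-(m_a)<(\kappa+2\eta)z+2\ell=k.$$

Lemma 1 now gives $\mathbb P(b\succ a)\le\mathbb P(\xi+\xi'\ge z)\le(1+z)e^{-z}$.

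*Part 3.* Use $\theta=1$ and $z=(k/2-\ell)/e$. At the center $m(z,z)$, each of $W^+$ and $W^-$ exceeds $k/2$ with probability at most $e^{-z}$. For the action $a$ with the largest center, Lemma 1 and a union bound give $\mathbb P(b\succ a)\le2e^{-z}$.

Since $\ell=C_1\log k$, all three bounds have the stated form. □

*Proof of Theorem 2.* Let $B$ and $B'$ be Bernoulli variables with mean $\lambda/N$, and let $J$ and $J'$ be their totals over the sample. Consider the rewards

$$X_1=1,\qquad X_2=1+\epsilon-B,\qquad X_3=1-\epsilon+B'.$$

Here $n=\lfloor d^2\rfloor+1$ and $0<2N\epsilon<n-d\sqrt n$. Then $j-2N\epsilon>d\sqrt j$ for every integer $j>d^2$. Also, $N\hat\sigma_2^2=J(N-J)/(N-1)\le J$, and likewise $N\hat\sigma_3^2\le J'$. The definition of exclusion gives four implications:

- If $J=0$, then $2\succ1$.
- If $J'=0$, then $1\succ3$, and if also $J=0$, then $2\succ3$.
- If $J'>d^2$, then $3\succ1$.
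- If $J+J'>d^2$, then $3\succ2$.

To bound the probabilities, let $M\ge d^4$, $0<\mu\le d^2$, and $0\le j\le d^2+1$. The inequality $1-v\ge e^{-v-v^2}$ on $[0,1/2]$ yields

$$\mathbb P\big(\operatorname{Bin}(M,\mu/M)=j\big)\ge e^{-3}e^{-\mu}\mu^j/j!.$$

Fix $\mu_0,z\in(0,1]$ and let $\mu=\mu_0d^2$. A zero count has probability at least $e^{-3-\mu}$. By Stirling's formula, the count $\lfloor zd^2\rfloor+1$ has probability at least

$$\exp\{-d^2\mu_0h(z/\mu_0)-O(\log(2+d))\}.$$

*Part 1.* Use actions 1 and 3 with $\lambda=d^2/e$. Since $h(e)=1$, both $\{J'=0\}$ and $\{J'>d^2\}$ have exponent $1/e$.

*Part 2.* Use all three actions, with $B$ and $B'$ independent and $\lambda=c_*d^2$. The events $\{J=0\}$ and $\{J'=0\}$ have exponent $c_*$. The sum $J+J'$ is binomial with $M=2N$, so $\{J+J'>d^2\}$ has exponent

$$2c_*\,h\Big(\frac1{2c_*}\Big)=\log\frac1{2c_*}-1+2c_*=c_*.$$

*Part 3.* Use actions 2 and 3 with $B=B'$ and $\lambda=d^2/(2e)$. Both $\{J=0\}$ and $\{J>d^2/2\}$ have exponent $1/(2e)$.

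In each case, every action is excluded by some control on one of the listed events. The bounds follow because $0\le d^2-k\le1$. For larger $A$, add copies of an existing action, independent in Part 2 and identical in Part 3. □

*Proof of Corollary 1.* As before, we may assume $k\ge2$ and $k>\ell$. Apply Lemma 3 with $\theta=1$ and $\bar x=\bar y=(k-\ell)/e$. By (1), the interval misses the resulting center with probability at most $2e^{-(k-\ell)/e}$.

For sharpness, take Bernoulli observations with mean $d^2/(eN)$ and total $J$, where $N\ge d^4$. The interval misses every nonzero point when $J=0$, and it misses zero when $J>d^2$. Both events have exponent $1/e$ by the preceding proof. □

*Proof of Corollary 2.* For the first claim, condition on $\hat v_{t+1}$. The observations then come from an independent model, so Part 2 of Theorem 1 applies. Select the first action attaining the minimum in Definition 1, and average over the control.

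For the second claim, the vectors of estimates at $(t,s)$ are iid across runs. Apply Part 3 of Theorem 1 to their common distribution, and let $\pi_t(s)$ be a minimizing action. □

### A.3. Proofs of Section 5.3

The upper bound in Theorem 3 requires an asymmetric quadruple.

**Lemma 5.** *For $\epsilon>0$ and $w=e^7/\epsilon$, the quadruple $(1+\epsilon)(\rho^2,\rho^2w,w,1)$ is admissible.*

*Proof.* Since $\rho>0.44$, we have $\rho^2>1/6$. We first show that

$$|z-1|\le(1+\rho\sqrt z)\sqrt{h(z)}\qquad\text{for all }z\ge0. \tag{11}$$

For $z>1$, this follows from the definition of $\rho$. For $z=s^2\le1$, the inequality $\log s\ge(s-1)/\sqrt s$ gives

$$h(z)\ge(1-s)^2\Big(1+\frac{2s}{1+\sqrt s}\Big)\ge(1-s)^2\,\frac{3+5s}{3+s}.$$

Expansion shows that $(3+5s)(1+0.44s)^2\ge(3+s)(1+s)^2$ on $[0,1]$. This proves (11).

By continuity, it suffices to check (5) for $p,q>0$. Put $z=p/q$. By (8), $h(p)+wh(q)\ge q\,h_w(z)$, where

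$$h_w(z)=z\log z+(z+w)\log\frac{1+w}{z+w}.$$

It is therefore enough to prove (11) with $(1+\epsilon)h_w$ in place of $h$.

We have $h_w(1)=h_w'(1)=0$ and $h_w''(z)=h''(z)\,w/(z+w)$. Hence $(1+\epsilon)h_w\ge h$ on $[0,e^7]$, which settles that range. For $z\ge e^7$, convexity gives

$$(1+\epsilon)h_w(z)\ge(z-1)\frac{h(e^7)}{e^7-1}\ge6(z-1).$$

Since $\rho\sqrt{6z(z-1)}\ge z-1$, the claim follows. □

*Proof of Theorem 3.* Write $L=\log A$, and note that $k/L\to\tau$.

*Part 1.* Choose $\epsilon>0$ with $(1+\epsilon)\tau_*<\tau$, and take $w$ from Lemma 5. Choose $\delta>0$ with $(1+\epsilon)\tau_*(1+\delta+w\delta)<\tau$. For large $A$, Lemma 3 applies with $\bar x=(1+\delta)L$ and $\bar y=\delta L$. At $x=\bar x$ and $y=\bar y$, its two thresholds sum to

$$(1+\epsilon)\tau_*(\bar x+w\bar y)+2\ell\le k.$$

Let $a$ have the largest center. Lemma 1 and a union bound give

$$\mathbb P(b\succ a\text{ for some }b)\le Ae^{-\bar x}+e^{-\bar y}=2A^{-\delta}.$$

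*Part 2.* We arrange finitely many types of actions in a cycle, so that a lucky action of each type excludes a typical action of the preceding type.

Choose $\rho_0\in(0,\rho)$ with $1+\rho_0^2>\tau$. By the definition of $\rho$, there is a $p>1$ such that

$$\Gamma=1+\rho_0\sqrt p<\frac{p-1}{\sqrt{h(p)}}.$$

Put $r=\sqrt p/\rho_0>1$. For types $i=1,\dots,n$, let $p_i=p$, $\Gamma_i=\Gamma$, and $\lambda_i=\Gamma^2/(p-1)^2$. For type 0, let $p_0=0$, $\Gamma_0\in(0,1)$, and $\lambda_0=\Gamma_0^2$. Every type then satisfies $\lambda_ih(p_i)<1$.

Let $\Sigma_i=r^{-i}$ for $0\le i\le n$. With type indices taken modulo $n+1$, define

$$\Delta_i=\Gamma_i\Sigma_i-\sqrt{\tau\left(p_i\Sigma_i^2+\Sigma_{i-1}^2\right)}.$$

As $n\to\infty$ and $\Gamma_0\to1$,

$$\sum_{i=0}^n\Delta_i\to1+\frac{\Gamma-\sqrt{\tau(p+r^2)}}{r-1}=\frac r{r-1}\Big[1+\rho_0^2-\sqrt{\tau(1+\rho_0^2)}\Big]>0.$$

Fix $n$ and $\Gamma_0$ so that the sum is positive. There are then numbers $M_i$ with $M_{i-1}-M_i<\Delta_i$ for all $i$. For example, let these differences equal the $\Delta_i$ minus their average.

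Divide the $A$ actions as evenly as possible among the types. Give an action of type $i$ the outcome

$$X=\frac LN(M_i-j_i\lambda_i)+j_iB,\qquad j_i=\frac{\operatorname{sign}(p_i-1)\,\Sigma_i}{\sqrt{\lambda_i}},$$

where $B$ is Bernoulli with mean $\lambda_iL/N$, independently across actions. The outcomes are bounded, and adding a common constant makes them nonnegative. If $J$ is the sample total of $B$, then

$$\frac{N\hat Q}L=M_i+j_i\Big(\frac JL-\lambda_i\Big),\qquad\frac{N\hat\sigma^2}L=j_i^2\,\frac JL\cdot\frac{N-J}{N-1}.$$

For any fixed action of type $i$, this pair converges in probability to $(M_i,\Sigma_i^2)$.

Call an action of type $i$ *lucky* if $J=\lfloor p_i\lambda_iL\rfloor$. Since $N/L\to\infty$, Stirling's formula shows that this event has probability $A^{-\lambda_ih(p_i)+o(1)}$. Because $\lambda_ih(p_i)<1$, every type contains a lucky action with probability tending to one. For such an action, the displayed pair converges to $(M_i+\Gamma_i\Sigma_i,\,p_i\Sigma_i^2)$.

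By the choice of the $M_i$,

$$M_i+\Gamma_i\Sigma_i-M_{i-1}>\sqrt{\tau\left(p_i\Sigma_i^2+\Sigma_{i-1}^2\right)}.$$

This is the limit of the exclusion inequality after multiplication by $N/L$. Any fixed action of type $i-1$ is therefore excluded by a lucky action of type $i$ with probability tending to one. There are finitely many types, so $\tilde\beta\to1$. □
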